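# Barcodes of regression derivatives without spurious bars: a sharp threshold at the third derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Dhar infer the shape of a regression curve from the persistence barcode of its first derivative, up to a tolerance $\epsilon$, and propose extending the method to higher derivatives. We determine how small the tolerance can be for the $r$-th derivative if the barcode must belong to an accurate estimate of the curve.

We work in Gaussian regression on $[0,1]$, over a known Hölder class of order $\beta>r$, with a design density bounded above and below. At confidence level $1-1/n$, put $h=(\log n/n)^{1/(2\beta+1)}$. For $r=1,2$ the tolerance can be zero: some estimator attains the optimal uniform rate $h^\beta$ while each of its bars lies inside a different true bar. For $r\ge3$ the best rate with this guarantee is $h^{\beta-r+2}$, and we find the exact order of the error at every tolerance.

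The example behind the lower bound also gives a computational limit. The distance from a given spline to the curves whose $r$-th derivative has a barcode dominated by a given one is NP-hard to approximate within any constant factor. This holds in $L^2$ for $r\ge2$ and in the uniform norm for $r\ge3$.

**Keywords:** Persistent homology, Non-parametric regression, Derivatives, Minimax lower bounds, Taut string, NP-hardness.

## 1 Introduction

Many questions about the shape of a regression curve $m$ concern the level sets of its derivatives. Kumar and Dhar (2023) summarize the super-level sets of $m'$ by their barcode. Adapting a procedure of Bobrowski et al. (2017), they state a bound of $5\epsilon$ on the bottleneck error, and they call a bar significant when its length exceeds a multiple of that bound. They read monotonicity from the endpoints of the longest bar, note that a quantitative treatment of convexity needs the barcode of $m''$, and leave higher derivatives for future work.

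Significance thresholds of this kind go back to Fasy et al. (2014). Rates for the bottleneck error in regression were obtained by Bubenik et al. (2010) and Henneuse (2024). These guarantees are two-sided, so they need a positive tolerance. The assertion that a reported bar is real is one-sided, and one-sided guarantees can be exact (Donoho, 1988). For instance, one can keep the number of extrema below its true value by minimizing it over a confidence region (Davies and Kovac, 2001; Davies et al., 2009). In a similar spirit, Donoho (1995) constructs estimators that are, up to a constant, as smooth as the truth.

A barcode, however, consists of many endpoints that must be controlled together. For the function itself, all bars can be shortened at once (Bauer et al., 2012). For the first derivative, the taut string minimizes the number of extrema and controls their heights (Dümbgen and Kovac, 2009; Bauer et al., 2017). We know of no corresponding result for higher derivatives.

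The empty barcode is never wrong, so some requirement of accuracy is needed. We ask how well $m$ can be estimated by a curve whose $r$-th derivative has only real bars, up to a tolerance $\epsilon\ge0$.

### 1.1 Contribution

We answer this question up to constants for every $r\ge1$, $\beta>r$ and $\epsilon\ge0$ (Theorem 3.1). The setting is Gaussian regression over a known Hölder class, with error probability at most $1/n$. No bound on the number of bars is assumed.

For the first two derivatives, the tolerance can be removed at no cost in rate. The case $r=1$ follows from taut string ideas, while $r=2$ needs a new construction. From the third derivative on, any tolerance of smaller order than the one given by the stability theorem has a cost. At tolerance zero, $m$ can be estimated only as accurately as $m^{(r-2)}$. This obstruction also applies to procedures that report a barcode and no curve (Theorem 3.2).

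We also show that fitting a curve under a barcode constraint on a higher derivative is NP-hard, even approximately (Theorem 3.3). Homological simplification is known to be hard in $\mathbb R^3$ (Attali et al., 2015). Here the domain is an interval.

### 1.2 Challenges

The usual two-point argument gives only the unconstrained rate. We need two nearly indistinguishable curves such that every curve whose bars are real for both lies far from both.

For the upper bound with $r=2$, simplifying the second derivative leaves small local errors. Integration accumulates them over an unbounded number of bars, and they must be cancelled without changing the barcode.

Both difficulties have relatives in shape-preserving approximation, where the shape is known in advance. There, estimates for 3-monotone splines are obtained by balancing integrated errors (Leviatan and Prymak, 2005), while Jackson estimates fail for higher orders of monotonicity (Bondarenko and Primak, 2004). That contrast guided our constructions, although we use neither result.

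### 1.3 Outline

Section 2 gives the topological background and Section 3 states the results. Section 4 presents the example behind the lower bounds, and Section 5 concludes. The remaining proofs are in Section 6.

## 2 Preliminaries

### 2.1 Persistent homology on an interval

A function $u$ on a compact interval is *tame* if it is continuous and has finitely many monotone pieces. Let $\mathcal B(u)$ be the degree-zero barcode of the sets $\{u\ge t\}$. A component born at level $b$ that dies at level $d$ gives the bar $[d,b]$. As in Kumar and Dhar (2023), the component that never dies gives the bar $[\min u,\max u]$. Bars of length zero are discarded.

**Definition 2.1 (Domination).** We write $\mathcal B\preceq_\epsilon\mathcal B'$ if the bars $[d,b]$ of $\mathcal B$ with $b-d>2\epsilon$ can be assigned to distinct bars of $\mathcal B'$ containing $[d+\epsilon,b-\epsilon]$. We write $\preceq$ for $\preceq_0$.

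A bound $\delta_B(\mathcal B,\mathcal B')\le\epsilon$ on the bottleneck distance implies $\mathcal B\preceq_\epsilon\mathcal B'$. This is the consequence used when bars are declared significant. The stability theorem (Cohen-Steiner et al., 2007) gives, for tame $u$ and $v$,
$$\delta_B(\mathcal B(u),\mathcal B(v))\le\|u-v\|_\infty. \tag{2.1}$$

### 2.2 Traces

We identify a finite sequence $c=(c_1,\dots,c_N)$ with its piecewise linear interpolant, which defines $\mathcal B(c)$.

**Definition 2.2 (Trace).** The sequence $c$ is a *trace* of $u$ if $c_j=u(t_j)$ for some $t_1\le\dots\le t_N$.

By the intermediate value theorem, a trace of a trace of a continuous function $u$ is a trace of $u$. The following three facts are essentially known, and are proved in Section 6.5. The third is a form of the taut string property cited above.

**Result 2.1.** *If $c$ is a trace of a tame function $u$, then $\mathcal B(c)\preceq\mathcal B(u)$.*

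**Result 2.2.** *If $F\in C^q[0,1]$ and $x_0<\dots<x_N$, then the divided differences $q!\,[x_j,\dots,x_{j+q}]F$, $0\le j\le N-q$, form a trace of $F^{(q)}$.*

**Result 2.3.** *Let $z_1<\dots<z_N$, and let $\Gamma_1,\dots,\Gamma_N$ be compact intervals of positive length. Let $s\in\prod_i\Gamma_i$ minimize the total variation of the slopes $c_i=(s_{i+1}-s_i)/(z_{i+1}-z_i)$. If the slopes of some $y\in\prod_i\Gamma_i$ form a trace of a tame function $u$, then $\mathcal B(c)\preceq\mathcal B(u)$.*

## 3 Problem formulation and main results

Fix an integer $r\ge1$ and numbers $\beta>r$ and $L,\sigma>0$. We observe independent pairs $(X_i,Y_i)$ with
$$Y_i=m(X_i)+\sigma\xi_i,\qquad i=1,\dots,n.$$

**A.1.** The $\xi_i$ are standard normal and independent of the $X_i$. The $X_i$ have a density $p$ on $[0,1]$ with $0<p_{\min}\le p\le p_{\max}<\infty$.

**A.2.** With $k=\lceil\beta\rceil-1$, the function $m$ belongs to
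$$\Sigma=\{f\in C^k[0,1]:\ |f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}\text{ for all }x,y,\ \ f^{(r)}\text{ tame}\}.$$

Let $\mathcal T_r$ be the set of $f\in C^r[0,1]$ with $f^{(r)}$ tame. Estimators take values in $\mathcal T_r$ and need not lie in $\Sigma$. Define $\mathcal R_n(\epsilon,\alpha)$ as the infimum of the numbers $\rho$ for which some estimator satisfies
$$\inf_{m\in\Sigma}\mathbb P_m\Big(\mathcal B(\hat m^{(r)})\preceq_\epsilon\mathcal B(m^{(r)})\ \text{ and }\ \|\hat m-m\|_\infty\le\rho\Big)\ge1-\alpha. \tag{3.1}$$
Put
$$h=\Big(\frac{\log(1/\alpha)}n\Big)^{1/(2\beta+1)},\qquad \lambda=\min\Big\{1,\max\Big\{h,\sqrt{h^{\beta-r+2}/\epsilon}\Big\}\Big\},$$
with $\lambda=1$ when $\epsilon=0$. In the next two theorems, the positive constants $c,C,h_0$ depend only on $r,\beta,L,\sigma,p_{\min},p_{\max}$.

**Theorem 3.1.** *Assume A.1 and A.2. Let $0<\alpha\le\min\{1/20,1/n\}$ and $h\le h_0$. Then for every $\epsilon\ge0$,*
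$$c\,h^\beta(\lambda/h)^{(r-2)_+}\le\mathcal R_n(\epsilon,\alpha)\le C\,h^\beta(\lambda/h)^{(r-2)_+}.$$
*The lower bound does not need $\alpha\le1/n$. If $\beta\le r+1$, the upper bound remains true when the event in (3.1) also requires $\delta_B(\mathcal B(\hat m^{(r)}),\mathcal B(m^{(r)}))\le Ch^{\beta-r}$.*

Thus $\mathcal R_n(\epsilon,\alpha)\asymp h^\beta$ for all $\epsilon\ge0$ when $r\le2$. For $\alpha=1/n$, this is the unconstrained minimax rate (Stone, 1982). When $r\ge3$,
$$\mathcal R_n(\epsilon,\alpha)\asymp\begin{cases}h^{\beta-r+2},&0\le\epsilon\le h^{\beta-r+2},\\ h^\beta\,(h^{\beta-r}/\epsilon)^{(r-2)/2},&h^{\beta-r+2}\le\epsilon\le h^{\beta-r},\\ h^\beta,&\epsilon\ge h^{\beta-r}.\end{cases}$$
The value $h^{\beta-r}$ is the tolerance that (2.1) gives for a rate-optimal estimator of $m^{(r)}$.

**Theorem 3.2.** *Assume A.1 and A.2. Let $r\ge3$, $0<\alpha\le1/20$ and $h\le h_0$. There is $m_+\in\Sigma$ with the following property. Let $\hat{\mathcal B}$ be any estimated barcode such that $\mathbb P_m(\hat{\mathcal B}\preceq\mathcal B(m^{(r)}))\ge1-\alpha$ for all $m\in\Sigma$. Then, with probability at least $1/2$ under $m_+$, every $f\in\mathcal T_r$ with $\mathcal B(f^{(r)})\preceq\hat{\mathcal B}$ satisfies*
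$$\|f-m_+\|_{L^1}\ge c\,h^{\beta-r+2}.$$

The last result concerns the lack of fit of a curve $g$ to a hypothesized barcode,
$$d_q(g,\mathcal B)=\inf\{\|f-g\|_{L^q}:\ f\in\mathcal T_r,\ \mathcal B(f^{(r)})\preceq\mathcal B\}.$$

**Theorem 3.3.** *Fix $r\ge2$ and $q=2$, or $r\ge3$ and $q=\infty$. Fix $\Lambda>1$. Given a piecewise polynomial $g\in C^r[0,1]$, a finite barcode $\mathcal B$ and $\eta>0$, all specified by rational numbers, it is NP-hard to distinguish $d_q(g,\mathcal B)\le\eta$ from $d_q(g,\mathcal B)\ge\Lambda\eta$.*

We sketch the proofs. The lower bounds use a steep step in $m^{(r)}$ with a ripple beside it. The ripple can be moved from the top of the step to the bottom with almost no effect on $m$, but it cannot be removed without a much larger effect. A valid barcode can commit to neither position. Many such binary choices together encode three-dimensional matching. For the upper bound, we run a taut string on an adaptive grid and then adjust the transitions between its slopes.

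**Remark 3.1.** Take $\beta=r+1$, $r\ge3$ and $\alpha=1/n$. The unconstrained rate is $(\log n/n)^{(r+1)/(2r+3)}$, while the rate without spurious bars is $(\log n/n)^{3/(2r+3)}$. As $r$ grows, the first exponent tends to $1/2$ and the second to $0$.

**Remark 3.2.** For fixed $\alpha\le1/20$, the estimator built for level $1/n$ matches the lower bound up to a power of $\log n$. Our assumptions differ from those of Kumar and Dhar (2023), who take bounded responses and impose no Hölder condition. We do not use their theorem.

## 4 A step with a movable ripple

The functions $U_0$ and $\phi_0$ below are piecewise polynomials with rational coefficients and knots, and with any prescribed finite number of continuous derivatives.

Let $U_0$ be odd, non-decreasing and equal to $\operatorname{sign}x$ for $|x|\ge1$. Let $\phi_0$ be supported in $[1/2,1]$ with
$$\int x\phi_0=2,\qquad\int x^j\phi_0=0\quad(0\le j\le r,\ j\ne1).$$
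To obtain $\phi_0$, multiply a high power of $(x-\frac12)(1-x)$ by a polynomial of degree at most $r$. The moment conditions then form a linear system with a positive definite matrix.

For $R\ge2$ with $R^2\ge\|\phi_0\|_\infty$, define
$$\phi(x)=R^{-2}\phi_0(x/R),\qquad U_+(x)=U_0(x)+\phi(x),\qquad U_-(x)=U_0(x)-\phi(-x).$$
Both $U_+$ and $U_-$ equal $\operatorname{sign}x$ for $|x|\ge R$, and
$$U_+\ge-1,\qquad U_-\le1,\qquad\int x\,(U_\pm(x)-\operatorname{sign}x)\,dx\ge2-1=1. \tag{4.1}$$
The difference $U_+-U_-=\phi(x)+\phi(-x)$ has vanishing moments of orders $0,\dots,r$. Hence
$$U_+-U_-=K^{(r)},\qquad K\not\equiv0,\qquad\operatorname{supp}K\subset[-R,R],\qquad\|K\|_\infty\le(2R)^r. \tag{4.2}$$

So at width $h$, moving the ripple changes an $r$-fold antiderivative by $O(h^r)$, and only locally. The next lemma shows that removing it costs at least a multiple of $h^2$, whatever $r$ is. Write $\operatorname{osc}_Ju=\max_Ju-\min_Ju$.

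**Lemma 4.1.** *Let $h>0$, and let $J$ be a compact interval with centre $x_0$ and length $t\ge4Rh$. Suppose that $g^{(r)}(x)=b+aU_\pm((x-x_0)/h)$ on $J$, with $a\ne0$. If $f\in C^r(J)$ and $\operatorname{osc}_Jf^{(r)}\le2|a|+|a|h^2/t^2$, then*
$$\int_J|f-g|\ge c_r|a|h^2t^{r-1},$$
*where $c_r>0$ depends only on $r$.*

*Proof.* We may assume $a>0$. Fix a smooth odd function $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1$ on $[0,\infty)$ and $\chi(x)=x$ for $|x|\le1/4$. Put $w(x)=\chi((x-x_0)/t)$. Then $\int w=0$ and $\int|w|\le t$, and $w$ is linear on $[x_0-Rh,x_0+Rh]$. By (4.1),
$$\int wg^{(r)}\ge a\int|w|+\frac{ah^2}t,\qquad\int wf^{(r)}\le\frac12\operatorname{osc}_Jf^{(r)}\int|w|\le a\int|w|+\frac{ah^2}{2t}.$$
Subtracting and integrating by parts $r$ times gives $ah^2/(2t)\le t^{-r}\|\chi^{(r)}\|_\infty\int_J|f-g|$. ∎

## 5 Conclusion

Under A.1 and A.2, the barcodes of $m'$ and $m''$, which govern monotonicity and convexity, can each be reported with no tolerance by a rate-optimal curve estimate. For higher derivatives this is impossible, and Theorem 3.1 gives the cost. The obstruction involves only the two endpoints of the longest bar.

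Our estimator uses the parameters of $\Sigma$, and we have not studied adaptation or efficient computation. The exact logarithmic factor at a fixed confidence level also remains open.

## 6 Appendix

### 6.1 Notations

- $|I|$ is the length of a compact interval $I$, and $\|f\|_I=\max_I|f|$.
- $E_j(f,I)$ is the distance in $\|\cdot\|_I$ from $f$ to the polynomials of degree at most $j$.
- The constants $c$ and $C$ may change from line to line.

### 6.2 Proofs of the statistical lower bounds

Fix $R$, and take $U_\pm$ of class $C^{k+1}$. Let $4Rh_0\le1$ and $a=c_0h^{\beta-r}$. By (4.2), there are functions $m_\pm$ with
$$m_\pm^{(r)}(x)=aU_\pm\Big(\frac{x-1/2}h\Big),\qquad m_+(x)-m_-(x)=c_0h^\beta K\Big(\frac{x-1/2}h\Big).$$
For small $c_0$, both lie in $\Sigma$, and the laws $\mathbb P_\pm$ of the data satisfy
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac{p_{\max}}{2\sigma^2}\,c_0^2\|K\|_{L^2}^2\,nh^{2\beta+1}\le\tfrac18\log(1/\alpha).$$
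If $\mathbb P_-(E)\le\alpha$, the data processing inequality gives $\mathbb P_+(E)\log(1/\alpha)\le\mathrm{KL}(\mathbb P_+,\mathbb P_-)+\log2$. For $\alpha\le1/20$ this yields $\mathbb P_+(E)<0.36$. Therefore
$$\mathbb P_+(E_+)\ge1-\alpha\ \text{ and }\ \mathbb P_-(E_-)\ge1-\alpha\quad\Longrightarrow\quad\mathbb P_+(E_+\cap E_-)>1/2. \tag{6.1}$$

Suppose that $\mathcal B\preceq_\epsilon\mathcal B(m_\pm^{(r)})$ for both signs. By (4.1), a bar $[d,b]$ of $\mathcal B$ longer than $2\epsilon$ has $d+\epsilon\ge-a$ and $b-\epsilon\le a$. Thus every bar of $\mathcal B$ has length at most $2a+2\epsilon$, and
$$\mathcal B(f^{(r)})\preceq\mathcal B\quad\Longrightarrow\quad\operatorname{osc}_{[0,1]}f^{(r)}\le2a+2\epsilon. \tag{6.2}$$

*Proof of Theorem 3.2.* Apply (6.1) to $E_\pm=\{\hat{\mathcal B}\preceq\mathcal B(m_\pm^{(r)})\}$. On their intersection, use (6.2) with $\epsilon=0$ and Lemma 4.1 with $J=[0,1]$. ∎

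*Proof of the lower bound in Theorem 3.1.* Let $\hat m$ satisfy (3.1). By (6.1), some value $f$ of $\hat m$ satisfies the conditions in (3.1) for both $m_+$ and $m_-$. Hence $2\rho\ge\|m_+-m_-\|_\infty\ge ch^\beta$, which settles the case $r\le2$.

For $r\ge3$, put $t=\min\{1,\sqrt{ah^2/(2\epsilon)}\}$, so that $\lambda\le\max\{h,Ct\}$. If $t<4Rh$, the bound just proved suffices. Otherwise, apply (6.2) and Lemma 4.1 on the interval of length $t$ centred at $1/2$. They give
$$\rho\ge\|f-m_+\|_\infty\ge c_rah^2t^{r-2}\ge ch^\beta(\lambda/h)^{r-2}.\qquad∎$$

### 6.3 Proof of the upper bound in Theorem 3.1

We first prove two lemmas. The first supplies a pilot estimator of the multiscale type used by Nemirovski (1985) and Davies et al. (2009). The second is deterministic and simplifies a second derivative.

**Lemma 6.1.** *Under the assumptions of Theorem 3.1, there is an estimator $\tilde m$, taking countably many values in $\Sigma$, with the following property. For each $m\in\Sigma$, with probability at least $1-\alpha$, the error $e=\tilde m-m$ satisfies*
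$$\|e^{(j)}\|_\infty\le Ch^{\beta-j}\quad(0\le j\le r),\qquad\Big|\int_Je\Big|\le Ch^\beta\sqrt{h|J|}\quad\text{for all intervals }J. \tag{6.3}$$

*Proof.* Divide $[0,1]$ into $M=\lceil h^{-2}\rceil$ equal bins. For small $h_0$ we have $M\le n\le1/\alpha$ and $n/M\ge\log(1/\alpha)/(2h)$. By Chernoff's bound, every bin contains at least $np_{\min}/(2M)$ design points, except with probability at most $Me^{-np_{\min}/(8M)}\le\alpha/2$.

For a union $J$ of consecutive bins, let $T_J(f)$ be $M^{-1}$ times the sum over these bins of the bin means of $f(X_i)$. Define $T_J(Y)$ in the same way. Given a design as above, $T_J(Y)-T_J(m)$ is centred normal with variance at most $2\sigma^2|J|/(np_{\min})$. By a union bound, for a suitable $C_1$ and except with probability $\alpha/2$, the function $f=m$ satisfies
$$|T_J(Y)-T_J(f)|<C_1h^\beta\sqrt{h|J|}\quad\text{for all such }J.$$
Let $\tilde m$ be the first function satisfying these inequalities in a fixed countable, uniformly dense subset of $\Sigma$. Put $\tilde m=0$ if there is none or if a bin is empty. Outside the two exceptional events, $|T_J(e)|\le2C_1h^\beta\sqrt{h|J|}$.

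Since $T_J(e)/|J|$ is an average of values of $e$ on $J$, every interval of length $h$ contains a point where $|e|\le Ch^\beta$. So within distance $(2k+1)h$ of any $x$ there are $k+1$ such points, at least $h$ apart. The Taylor polynomial of $e$ at $x$ of degree $k$ is $O(h^\beta)$ at these points. Lagrange interpolation gives the first part of (6.3).

For a union of bins, $|\int_Je-T_J(e)|\le|J|\,\|e'\|_\infty/M\le C|J|h^{\beta+1}$. An arbitrary interval differs from such a union by a set of length at most $2h^2$. This proves the second part when $|J|\ge h$. When $|J|<h$, it follows from the bound on $\|e\|_\infty$. ∎

For $0<h\le1$, put $\tau(t)=\min\{t/h,h/t\}^{1/2}$. Then
$$\tau\le1,\qquad\sum_{j\in\mathbb Z}\tau(2^jt)\le C,\qquad\sqrt{t'/t}\le\frac{\tau(t')}{\tau(t)}\le\sqrt{t/t'}\quad(t'\le t). \tag{6.4}$$

**Lemma 6.2.** *Let $F\in C^3[0,1]$ and $\delta>0$. There is a piecewise polynomial $G\in C^2[0,1]$ with the following properties.*

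1. *$\|G-F'\|_\infty\le C\delta$, where $C$ is an absolute constant.*
2. *$\mathcal B(G'')\preceq\mathcal B(\Phi''')$ for every $\Phi\in\mathcal T_3$ such that*
$$E_1(\Phi-F,I)\le\delta\,|I|\,\tau(|I|)\quad\text{for all intervals }I\subset[0,1]. \tag{6.5}$$
3. *If $F'''$ is Hölder of order $\gamma\in(0,1]$ with constant $\delta h^{-2-\gamma}$, then $\|G''-F'''\|_\infty\le C_\gamma\delta h^{-2}$.*

*Proof.* By scaling, take $\delta=1$. Two absolute constants, $\kappa\le10^{-3}$ and $A\ge1$, will be fixed in Step 3. Until then, $C$ depends on neither.

**Step 1: an adaptive grid.** Call an interval $I$ of positive length *rough* if $E_3(F,I)\ge A|I|\tau(|I|)$. Since $E_3(F,I)=O(|I|^3)$, the rough intervals have lengths bounded away from zero and form a compact family.

Let $P_I$ be the best cubic approximation to $F$ on $I$. If $I$ contains no rough interval, then
$$\|F'-P_I'\|_I\le CA. \tag{6.6}$$
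To see this, take successive halves $I=I_0\supset I_1\supset\cdots$ containing a given point $x$. Markov's inequality gives $\|P'_{I_{j+1}}-P'_{I_j}\|_{I_{j+1}}\le CA\tau(|I_j|)$. Comparison with the Taylor polynomial shows that $P_{I_j}'(x)\to F'(x)$. Summing with (6.4) gives (6.6).

If there is no rough interval, take $G=P'_{[0,1]}$. Then $\mathcal B(G'')$ is empty, and parts 1 and 2 hold. Otherwise put
$$H(x)=\min\{\operatorname{diam}(I\cup\{x\}):\ I\text{ rough}\}.$$
This function is 1-Lipschitz with values in $(0,1]$. Choose nodes $0=x_0<\dots<x_N=1$ so that the integrals of $1/H$ over the cells $J_i=[x_{i-1},x_i]$ are equal and lie in $[\kappa/2,\kappa]$. Write $\ell_i=|J_i|$ and $\tau_i=\tau(\ell_i)$.

On each cell, $H$ varies by a factor of at most $e^\kappa$. Hence $\kappa H/3\le\ell_i\le2\kappa H$ on $J_i$, and adjacent lengths differ by a factor of at most $e^{2\kappa}$. In particular, the interval $\bigcup_{|j-i|\le4}J_j$ is shorter than $H(x_i)$, so it contains no rough interval. Let $P_i$ be the best cubic approximation to $F$ on it.

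Fix a point $y$ and a number $b\ge1$. Among the cells with $|x_i-y|\le b\ell_i$, at most $6b$ have length in any given range $(t,2t]$. Therefore
$$\sum_{i:\,|x_i-y|\le b\ell_i}\tau_i\le Cb. \tag{6.7}$$

**Step 2: a taut string.** For $1\le i\le N-1$, put
$$z_i=\frac{x_{i-1}+x_i+x_{i+1}}3,\qquad D_if=2[x_{i-1},x_i,x_{i+1}]f.$$
For a cubic $P$ we have $D_iP=P''(z_i)$. For any $f$,
$$\frac{D_{i+1}f-D_if}{z_{i+1}-z_i}=6[x_{i-1},\dots,x_{i+2}]f.$$
Condition (6.5) implies that $D_i\Phi$ lies in
$$\Gamma_i=[D_iF-C_0\tau_i/\ell_i,\ D_iF+C_0\tau_i/\ell_i],$$
where $C_0$ is absolute. Let $s$ and its slopes $c$ be given by Result 2.3 for these intervals. By Results 2.2 and 2.3,
$$\mathcal B(c)\preceq\mathcal B(\Phi''')\quad\text{for every }\Phi\in\mathcal T_3\text{ satisfying (6.5)}. \tag{6.8}$$

Let $S$ be the polygon through the points $(z_i,s_i)$, with its first and last edges extended to $0$ and $1$. Put $\Delta_i=c_i-c_{i-1}$ for $2\le i\le N-2$. For $|j-i|\le3$, both $|D_j(F-P_i)|$ and $|s_j-P_i''(z_j)|$ are at most $CA\tau_i/\ell_i$. Hence
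$$\|S-P_i''\|_{J_i\cup J_{i+1}}\le CA\tau_i/\ell_i,\qquad|\Delta_i|\le CA\tau_i/\ell_i^2, \tag{6.9}$$
where $J_{N+1}$ is empty.

**Step 3: the string bends near every cell.** We show that for each $i$ there is an index $i^*$ with
$$|x_{i^*}-x_i|\le C\ell_i,\qquad\ell_{i^*}\le6\ell_i,\qquad|\Delta_{i^*}|\ge c\,\tau_{i^*}/\ell_{i^*}^2. \tag{6.10}$$
The constants here are absolute once $\kappa$ and $A$ are fixed.

Start with a rough interval $I$ attaining $H(x_i)$. If $H(y)<|I|/2$ for some $y\in I$, replace $I$ by a rough interval attaining $H(y)$, and repeat. The lengths at least halve, so the process stops. The final interval $I$ has length $t\le H(x_i)$ and lies within $2H(x_i)$ of $x_i$. On it, $t/2\le H\le t$, so the cells meeting $I$ have lengths in $[\kappa t/6,2\kappa t]$.

Suppose that $|\Delta_j|\le\tau(t)/t^2$ whenever $x_j\in I$. Consider the indices $j$ with $x_{j-1},x_{j+1}\in I$. For these, the values $s_j$, and hence the values $D_jF$, lie within $C_\kappa\tau(t)/t$ of one affine function of $z_j$. The constant $C_\kappa$ does not depend on $A$.

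Let $P$ be the cubic that has this affine function as its second derivative and agrees with $F$ at the first two nodes in $I$. Summing second differences twice gives $|F-P|\le C_\kappa t\tau(t)$ at all nodes in $I$.

Every point of $I$ lies in an interval $I'\subset I$ of length at most $8\kappa t$ that contains four consecutive nodes. This interval is not rough, since $|I'|<t/2\le H$ on it. Interpolating $P_{I'}-P$ at the four nodes and using (6.4), we obtain
$$\|F-P\|_I\le(CA\sqrt\kappa+C_\kappa')\,t\tau(t).$$
Fix $\kappa$ with $C\sqrt\kappa\le1/3$, and then fix $A\ge\max\{1,3C_\kappa'\}$. The last bound now contradicts the roughness of $I$. So $|\Delta_j|>\tau(t)/t^2$ for some $x_j\in I$, and $i^*=j$ satisfies (6.10).

**Step 4: a convex family with one barcode.** The intervals $Z_i=[z_i-\ell_i/4,z_i+\ell_i/4]$, $2\le i\le N-2$, are disjoint, and $x_i\in Z_i$. Let $\zeta\in[0,1]$ be the increasing affine coordinate on $Z_i$. For parameters $\theta_i\in[-1,1]$, define
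$$u_\theta=c_{i-1}+\Delta_i\big(\zeta+\theta_i\zeta(1-\zeta)\big)\ \text{ on }Z_i,\qquad u_\theta=S'\ \text{ elsewhere}.$$
Each transition is continuous and monotone, so $\mathcal B(u_\theta)=\mathcal B(c)$. By (6.8), every member of the convex set
$$\mathcal K=\{G\in C^2[0,1]:\ G''=u_\theta\text{ for some }\theta\}$$
satisfies part 2.

By the Hahn–Banach theorem, part 1 follows once we show that
$$\inf_{G\in\mathcal K}\int(G-F')\,d\mu\le C \tag{6.11}$$
for every signed measure $\mu$ on $[0,1]$ of total variation at most one. We may assume that $\mu$ annihilates affine functions, since otherwise the infimum is $-\infty$.

Put $\psi(x)=\mu([0,x])$ and $w(x)=\int_0^x\psi$, both extended by zero outside $[0,1]$. Then $\psi$ has total variation at most one, and $\int f\,d\mu=\int f''w$ whenever $f'$ is absolutely continuous. Define
$$Q=\sum_i\tau_i|\psi(x_i)|,\qquad W=\sum_i|\Delta_i|\,\ell_i\,|w(x_i)|.$$

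Let $G_0$ be an antiderivative of $S$, and let $\Psi$ be an antiderivative of $G_0$. By (6.6) and (6.9), the oscillation of $G_0-F'$ on each cell is at most $C$. Its cell means $\bar e_i$ satisfy
$$|\bar e_{i+1}-\bar e_i|=\tfrac12(\ell_i+\ell_{i+1})\,|D_i(\Psi-P_i)+D_i(P_i-F)|\le C\tau_i.$$
Replacing $G_0-F'$ by its cell means and summing by parts gives
$$\int(G_0-F')\,d\mu\le C+CQ.$$

Next, $u_\theta-S'$ vanishes outside the intervals $Z_i$. On $Z_i$ it is bounded by $|\Delta_i|$ and has integral $\theta_i\Delta_i\ell_i/12$. On the same interval,
$$|w-w(x_i)|\le\ell_i\big(|\psi(x_i)|+|\mu|(Z_i)\big).$$
Choose $\theta_i=-\operatorname{sign}(\Delta_iw(x_i))$. Then (6.9) gives $\int(u_\theta-S')w\le-W/12+CQ+C$. Adding the two estimates,
$$\inf_{G\in\mathcal K}\int(G-F')\,d\mu\le C+CQ-W/12. \tag{6.12}$$

**Step 5: $W$ controls $Q$.** Put $V=\sum_i\tau_i|w(x_i)|/\ell_i$. We first show that
$$Q\le\eta V+C/\eta\qquad(0<\eta<1). \tag{6.13}$$
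It is enough to bound the terms of $Q$ with $|\psi(x_i)|>\eta|w(x_i)|/\ell_i$. Group these indices first by the number $\omega\in2^{\mathbb Z}$ with $\omega<|\psi(x_i)|\le2\omega$. Then group them by the component $O$ of $\{\psi>\omega/2\}$ or of $\{\psi<-\omega/2\}$ that contains $x_i$.

On $O$ we have $|w(x)|\ge\omega|x-y|/2$, where $y$ minimizes $|w|$ on the closure of $O$. Each index in the group therefore satisfies $|x_i-y|\le4\ell_i/\eta$. By (6.7), the group contributes at most $C\omega/\eta$ to $Q$.

Each group accounts for a separate crossing by $\psi$ of $[\omega/2,\omega]$ or of $[-\omega,-\omega/2]$. These ranges have disjoint interiors, so the sum of $\omega/2$ over all groups is at most the total variation of $\psi$. This proves (6.13).

Next we show that
$$V\le C(W+Q+1). \tag{6.14}$$
By (6.10),
$$|w(x_i)|\le|w(x_{i^*})|+C\ell_i|\psi(x_i)|+C\ell_i\,|\mu|([x_i-C\ell_i,x_i+C\ell_i]).$$
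Multiply by $\tau_i/\ell_i$ and sum over $i$. The second terms give $CQ$. The third terms give at most $C$, by Fubini's theorem and (6.7).

For the first terms, fix $j$. The indices with $i^*=j$ have $\ell_i\ge\ell_j/6$, and boundedly many of them have length in any range $(t,2t]$. By (6.4), $\tau(t)/t$ decreases by a factor of at least $\sqrt2$ when $t$ doubles. Hence, if $j=i^*$ for some $i$,
$$\sum_{i:\,i^*=j}\frac{\tau_i}{\ell_i}\le C\frac{\tau_j}{\ell_j}\le C|\Delta_j|\ell_j.$$
This proves (6.14).

For small $\eta$, (6.13) and (6.14) give $Q\le C\eta W+C/\eta$. Inserting this in (6.12), with $\eta$ a sufficiently small absolute constant, proves (6.11).

**Step 6: part 3.** The Hölder condition gives $E_3(F,I)\le h^{-2-\gamma}|I|^{3+\gamma}$. So rough intervals have length at least $h$, and $\ell_i\ge\kappa h/3$. The bounds on $s_j-P_i''(z_j)$ in Step 2 then give $\|G''-P_i'''\|_{J_i}\le Ch^{-2}$.

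Now repeat the argument for (6.6) with third derivatives. If $I$ contains no rough interval, then
$$\|F'''-P_I'''\|_I\le C\sum_j\min\{h^{-2-\gamma}|I_j|^\gamma,\ |I_j|^{-2}\}\le C_\gamma h^{-2}.$$
Applying this to each $P_i$, or to $P_{[0,1]}$ when there is no rough interval, completes the proof. ∎

*Proof of the upper bound in Theorem 3.1.* We define $\hat m$ as a function of $\tilde m$. It is measurable because $\tilde m$ takes countably many values. We work on the event (6.3).

*Case $r=1$.* Take a uniform grid $(z_i)$ on $[0,1]$ whose mesh $t\le h$ is so small that $t\operatorname{osc}\tilde m'\le Lh^\beta$ on each cell. If $\beta\le2$, every $t\le h$ qualifies, and we take $t\ge h/2$.

Apply Result 2.3 with $\Gamma_i=[\tilde m(z_i)-Ch^\beta,\tilde m(z_i)+Ch^\beta]$. The values $m(z_i)$ lie in these intervals, and their slopes form a trace of $m'$. Hence $\mathcal B(c)\preceq\mathcal B(m')$. The resulting polygon is within $Ch^\beta$ of $m$, and its slope is within $Ch^\beta/t$ of $\tilde m'$. Obtain $\hat m$ by replacing each jump of the slope with a sufficiently short linear ramp. This preserves the barcode and, up to constants, both bounds.

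*Case $r\ge2$.* Let $F$ and $\Phi$ be antiderivatives of $\tilde m^{(r-2)}$ and $m^{(r-2)}$. Put $\delta=Ch^{\beta-r+2}$ with $C\ge L$ large. We check (6.5).

- If $|I|\le h$, then $E_1(\Phi-F,I)\le|I|^2\|e^{(r-1)}\|_\infty\le\delta|I|^2/h\le\delta|I|\tau(|I|)$.
- If $|I|>h$, then $\operatorname{osc}_I(\Phi-F)\le\delta\sqrt{h|I|}=\delta|I|\tau(|I|)$. For $r=2$ this follows from the second part of (6.3). For $r\ge3$ it follows from the bound on $e^{(r-3)}$.

Lemma 6.2 gives a function $G$, depending only on $\tilde m$, with $\mathcal B(G'')\preceq\mathcal B(m^{(r)})$ and $\|G-\tilde m^{(r-2)}\|_\infty\le C\delta$. For $r=2$, take $\hat m=G$.

For $r\ge3$, let $f$ satisfy $f^{(r-2)}=G$ and agree with $\tilde m$ to order $r-3$ at $0$. Then $\|\tilde m-f\|_\infty\le C\delta$. For $0<t\le1$, glue the local Taylor polynomials of $\tilde m-f$ of degree $r-3$ with a piecewise polynomial $C^r$ partition of unity of mesh $t$. Neighbouring Taylor polynomials differ by $O(\delta t^{r-2})$ on intervals of length $t$. So the glued function $\varphi$ satisfies
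$$\|\tilde m-f-\varphi\|_\infty\le C\delta t^{r-2},\qquad\|\varphi^{(r)}\|_\infty\le C_2\delta t^{-2}.$$

Let $t=\max\{h,\sqrt{C_2\delta/\epsilon}\}$. If $t\le1$, take $\hat m=f+\varphi$. Otherwise take $\hat m=f$. In both cases $\|\hat m-m\|_\infty\le C\delta\lambda^{r-2}$, which is the required bound. By (2.1),
$$\mathcal B(\hat m^{(r)})\preceq_\epsilon\mathcal B(G'')\preceq\mathcal B(m^{(r)}).$$

Finally, let $\beta\le r+1$. Then $\|\hat m^{(r)}-\tilde m^{(r)}\|_\infty\le Ch^{\beta-r}$. For $r=1$ this is the slope bound. For $r\ge2$ it follows from part 3 of Lemma 6.2 and from $t\ge h$. The bottleneck bound now follows from (6.3) and (2.1). ∎

### 6.4 Proof of Theorem 3.3

We reduce from three-dimensional matching, which is NP-complete (Karp, 1972). An instance consists of disjoint sets $\mathcal X,\mathcal Y,\mathcal Z$ of size $\nu$ and $N$ triples in $\mathcal X\times\mathcal Y\times\mathcal Z$. The question is whether some $\nu$ triples are pairwise disjoint. We may assume that each element $v$ occurs in $n_v\ge1$ triples.

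Identify $\mathcal X\cup\mathcal Y$ with $\{10,20,\dots,20\nu\}$ and $\mathcal Z$ with $\{-10,-20,\dots,-10\nu\}$. Put $T=20\nu+10$. We work on $[0,D]$, where $D=6N+2$. The map $f\mapsto D^{-r}f(D\,\cdot)$ transfers the problem to $[0,1]$. It preserves the barcodes of $r$-th derivatives and multiplies all distances by a common factor.

**The curve.** Form a sequence $v_0,\dots,v_{D-1}$ by starting with $-T,T$ and appending
$$0,\ x,\ z,\ y,\ 0,\ T$$
for each triple $(x,y,z)$. Its terms are alternately valleys and peaks. Its barcode consists of $[-T,T]$ and, for each triple, the bars $[0,x]$, $[0,y]$ and $[z,T]$.

Take the step function equal to $v_j$ on the *plateau* $[j,j+1]$. On each *window* $[j-\frac14,j+\frac14]$, $1\le j\le D-1$, replace it by
$$t\mapsto\frac{v_{j-1}+v_j}2+\frac{v_j-v_{j-1}}2\,U\Big(\frac{t-j}h\Big).$$
Call a window *special* if it adjoins a plateau with label in $\mathcal Z$. On special windows $U$ is $U_+$ or $U_-$, so that a ripple is placed on one of the two adjacent plateaus. On the other windows $U=U_0$.

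Choose an integer $R$, polynomial in $\nu$, so that all ripples have amplitude at most one. The rational width $h\le1/(8R)$ is chosen below. Let $g$ be an $r$-fold antiderivative of this function for one arbitrary placement of the ripples. By (4.2), every other placement has an $r$-fold antiderivative $f$ with
$$\|f-g\|_{L^q}\le\pi(N)\,h^{r+1/q}, \tag{6.15}$$
where $\pi$ is a fixed polynomial.

**The barcode.** The *long* bars of $\mathcal B$ are:

- the bar $[-T,T]$;
- for each $x\in\mathcal X\cup\mathcal Y$, one bar $[0,x+1]$ and $n_x-1$ bars $[0,x]$;
- for each $z\in\mathcal Z$, one bar $[z,T]$ and $n_z-1$ bars $[z-1,T]$.

In addition, $\mathcal B$ has $CN$ *short* bars $[v-1,v+1]$ for each element $v$. Here $C$ is a sufficiently large constant, depending only on the number of monotone pieces of $\phi_0$.

**If a matching exists.** For a triple in the matching, place its two ripples on the peaks $x$ and $y$. For every other triple, place both ripples on the valley $z$. The ripples on a plateau with label $v$ move the corresponding endpoint of its long bar by at most one. They also create at most $C$ further bars, all inside $[v-1,v+1]$.

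Each label in $\mathcal X\cup\mathcal Y$ has exactly one plateau with a ripple, and each label in $\mathcal Z$ has exactly one plateau without. So the resulting barcode is dominated by $\mathcal B$, and $d_q(g,\mathcal B)\le\pi(N)h^{r+1/q}$ by (6.15).

**If no matching exists.** Suppose that $\mathcal B(f^{(r)})\preceq\mathcal B$ and $\int|f-g|<c_1h^2$, where $c_1>0$ is small and depends only on $r$. We construct a matching, which is a contradiction.

On $(j+\frac14,j+\frac34)$ we have $g^{(r)}=v_j$. Integrating by parts against a fixed smooth probability density shows that $|f^{(r)}-v_j|<1$ at some point of this interval. Take that point as the representative of plateau $j$.

By Lemma 4.1, the oscillation of $f^{(r)}$ on a special window exceeds the difference between the two adjacent labels. So the window contains a point where $f^{(r)}$ is above the peak label or below the valley label. Choose one such point in each special window, call the corresponding plateau *exceeded*, and make this point its representative. A plateau exceeded from both sides uses either point.

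Each window serves only one plateau, so the representatives are in order. They give a trace $c$ of $f^{(r)}$, and $\mathcal B(c)\preceq\mathcal B$ by Result 2.1. All peaks of $c$ exceed $9$ and all valleys are below $1$. Hence every bar of $c$ is assigned to a long bar.

Fix $x\in\mathcal X\cup\mathcal Y$. The number of long bars born above $x$ is one more than the number of peaks with label above $x$. Each of those peaks gives a bar of $c$ born above $x$, and so does each exceeded plateau with label $x$. Therefore at most one plateau with label $x$ is exceeded.

Fix $z\in\mathcal Z$. The number of long bars that die below $z$ is $n_z-1$ plus the number of valleys with label below $z$. The same count applies, with the initial valley accounting for the bar $[\min c,\max c]$. Therefore some plateau with label $z$ is not exceeded.

For each $z$, select the triple of such a plateau. Both of its peaks are exceeded, so the selected triples are pairwise disjoint. This is a matching.

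Thus $d_q(g,\mathcal B)\ge c_1h^2/D$ when no matching exists. Since $r+1/q\ge5/2$, we can take $1/h$ to be an integer, polynomial in $N$, for which this bound exceeds $2\Lambda\pi(N)h^{r+1/q}$. The curve, the barcode and a separating rational $\eta$ can all be written down in polynomial time. ∎

### 6.5 Some auxiliary results

*Proof of Result 2.1.* We use the following theorem of Bauer and Lesnick (2015). The barcode of a submodule or a quotient of a pointwise finite-dimensional persistence module injects into the barcode of that module, with each bar contained in its image.

Let $c_j=u(t_j)$. The components of $\{u\ge t\}$ that contain some $t_j$ span a submodule of the persistence module of $u$. Send such a component to the component of the vertex $j$ in $\{c\ge t\}$. This map is well defined: if $t_i$ and $t_j$ share a component, then $c_l\ge t$ for all $l$ between $i$ and $j$. It is surjective and commutes with the inclusions.

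So the module of $c$ is a quotient of a submodule of the module of $u$. The resulting injection sends the infinite bar to the infinite bar. Truncating these two bars preserves containment, since $\min c\ge\min u$. ∎

*Proof of Result 2.2.* Insert a new node $t$. If $x_j<t<x_{j+q}$, then
$$[x_j,\dots,x_{j+q}]F=\frac{t-x_j}{x_{j+q}-x_j}[x_j,\dots,x_{j+q-1},t]F+\frac{x_{j+q}-t}{x_{j+q}-x_j}[t,x_{j+1},\dots,x_{j+q}]F.$$
The other divided differences are unchanged. In every case, the $j$-th old term lies between the $j$-th and $(j+1)$-th new terms. So the original sequence is a trace of the sequence of any refinement.

Let the mesh of the refinement tend to zero. Its terms then differ uniformly by $o(1)$ from the values of $F^{(q)}$ at their first nodes. The original sequence is therefore a limit of traces of $F^{(q)}$. Traces of a fixed length form a compact set, so it is itself a trace. ∎

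*Proof of Result 2.3.* We may assume that $c$ is not constant. Let $c_a=\dots=c_{b-1}$ be a maximal constant run that is a local maximum, possibly at an end of the sequence. We claim that $s_i=\max\Gamma_i$ and $s_j=\min\Gamma_j$ for some $a\le i<j\le b$.

If not, there is $t\in[z_a,z_b]$ such that, among the indices $a,\dots,b$, all lower contacts have $z_i\le t$ and all upper contacts have $z_i\ge t$. Add $\eta(t-z_i)$ to $s_i$ for $a\le i\le b$. For small $\eta>0$ this is feasible. It lowers the run by $\eta$ and does not lower the neighbouring slopes. The total variation falls by at least $\eta$, which contradicts minimality.

By the claim, $y_j-y_i\ge s_j-s_i$, so some slope of $y$ within the run is at least $c_a$. The symmetric statement holds at local minima. By the intermediate value theorem, the sequence of local extreme values of $c$ is a trace of $u$. This sequence has barcode $\mathcal B(c)$, and Result 2.1 applies. ∎
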